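# From Measuring Value to Optimizing It: A Sharp Threshold for Rare and Biased Anchors

Claude

*Autonomous unpublished manuscript*

## Abstract

A recommender never observes whether a user values an item. Milli, Belli and Hardt proposed to infer this from engagement with the help of an *anchor*, such as a "See less often" button. Their method needs a correct model of when the anchor is used. We ask when value can be optimized without one.

In our model, value is binary. The anchor occurs only on unvalued items, with a probability that is at least $\epsilon$ and that an adversary may vary by a factor $\Gamma>1$. Items may manipulate $k$ unknown behaviors freely, and affect the others only through value. Even after any $k$ further behaviors are deleted, some unknown event in the remaining ones has non-negligible probability and is at least $L$ times as likely when the item is valued.

We show that the better of two items is always identified if and only if $L\ge1+\Gamma$. Given a finite hypothesis class containing the truth, the worst-case regret in unobserved value over $T$ rounds has order $\sqrt T$ above this threshold, $T^{3/4}$ at it, and $T$ below it. Above it, the rarity of the anchor costs only an additive term of order $1/\epsilon$, independent of $T$. The converses assume mildly rare events and at least $2k+2$ behaviors. The results are statistical: the algorithm enumerates the hypotheses.

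## 1 Introduction

Platforms have two kinds of evidence about what users value. Engagement is plentiful, but its meaning is unknown and differs between users. Explicit complaints have a clear meaning, but they are rare and unrepresentative. Whether a dissatisfied user complains depends on the item and on what the user has already done with it.

Milli, Belli and Hardt [1] combine the two. They treat value as a binary latent variable $V$ in a Bayesian network, and use the complaint as an anchor $A$ that gives the other behaviors $\mathbf B$ their meaning. Their identification result requires the parents of the anchor, and the distribution of those parents given $V$. They estimate this distribution heuristically, and they find that a wrong choice of parents reverses the meaning of most behaviors. This leaves open the question that motivates the approach. Can a platform optimize value when it understands neither its engagement signals nor the bias in its anchor?

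### 1.1 Contributions

Throughout, value is binary and the anchor never occurs on a valued item. On unvalued items its probability is at least $\epsilon$ and varies arbitrarily within a factor $\Gamma$. All but $k$ behaviors depend on the item only through value. After deleting those $k$ and any $k$ others, some event is more likely under $V=1$ than under $V=0$, by a factor of at least $L$ (its *lift*) and a difference of at least $\beta$.

1. **A threshold for identification.** If $L\ge1+\Gamma$, the observed data determine which of two items has higher value. No graph, prior, or knowledge of the informative event is needed. Below the threshold, identification can fail (Theorem 1).

2. **Optimization at an additive cost.** Suppose $L>1+\Gamma$. Suppose also that the platform knows finite classes $\mathcal M$ and $\Pi$ containing the true user-dependent measurement model and an optimal policy. With $K$ candidates per round and $m=1-\Gamma/(L-1)$, it can keep its regret in true value to
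$$O\left(\frac1m\sqrt{\frac{KT\log(|\mathcal M||\Pi|)}{\beta}}+\frac{\log|\mathcal M|}{\epsilon\beta m^2}\right).$$
The only term involving $\epsilon$ is independent of the horizon and of the policy class. A second version models values instead, and lets behavior change in every round (Theorem 2).

3. **Matching lower bounds.** In the worst case over classes, regret is linear below the threshold and of order $T^{3/4}$ at it. Above it, both terms of the bound are necessary, up to a factor $\sqrt{\log K}$ and constants depending on $L$ and $\Gamma$ (Theorems 2 and 3).

The negative results assume $\Gamma>1$, $\beta\le1/4$, $\epsilon\le1/(2\Gamma)$, and at least $2k+2$ behaviors.

### 1.2 Why the threshold is $1+\Gamma$

Suppose one item gets more favorites, and another gets more replies by the same amount. Either favorites indicate value and replies indicate anger, or the reverse. In the first explanation, unvalued impressions must produce at least $L-1$ replies per favorite. In the second, they must produce at least $L-1$ favorites per reply. Complaints reveal this ratio up to a factor $\Gamma$ in either direction, so both explanations cannot fit when $L-1>\Gamma$.

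The regret bound rests on a quantitative form of this argument. Any two explanations either can be told apart using the anchor, or agree well enough that engagement settles their disputes about items. The anchor is never used to resolve a small difference between two items.

### 1.3 The Twitter study revisited

The failure reported in [1] can occur well above the threshold. Let a behavior have probability $0.1$ on valued items and $0.01$ on unvalued ones, and let $\mathbb P(V=1)=0.1$. Suppose dissatisfied users complain with probability $3\eta$ after the behavior and $\eta$ otherwise. The observed complaint rate is then about $1.42\eta$ with the behavior and $0.91\eta$ without it. A network that omits the edge from the behavior to the anchor counts the behavior as evidence against value. Here $L=10$ and $\Gamma=3$, so our results apply without knowledge of that edge.

## 2 Related work

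Anchors for latent variable models appear in [1, 2]. A one-sided anchor is a form of positive-unlabeled data. There, the labeling probability is usually taken to be constant [3] or a function of specified features [4]. Latent variables can also be identified from conditional independences [5]. We assume no independence among behaviors.

Bounding a selection bias by a factor $\Gamma$ comes from sensitivity analysis [6, 7], and our threshold is analogous to Rosenbaum's design sensitivity. The role of lift is related to irreducibility in mixture proportion estimation [8]. Asking that information survive the deletion of $2k$ signals is familiar from secure state estimation [9].

The closest work on optimization is interaction-grounded learning, which also maximizes a latent binary reward. It assumes that, given the reward, feedback is independent of the context and action [10], of the context given the action [11], or of the action given the context [12, 13]. For the last case, Zhang et al. [13] prove regret of order $T^{2/3}$, assuming sparse rewards and feedback that reveals the reward exactly. Our feedback is noisy, and part of it depends adversarially on both user and item. We assume no sparsity, but we do need an anchor, so the models are not nested. Work on unreliable evaluators has used ground-truth audits [14], which are unavailable here.

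We use the information ratio of Russo and Van Roy [15] and its conversion into an algorithm for adversarial environments [16–18]. Lemma 4 adapts the version for sets of models by Liu, Wei and Zimmert [19], and we claim no novelty for that technique. The new parts are the threshold, the comparison of measurement models in Section 4.2, and the lower-bound constructions.

## 3 Identifying the better item with anchor $A$

Fix a user. An *item* is a joint distribution $P$ of binary variables $V$, $A$ and $\mathbf B=(B_1,\dots,B_n)$. Its value is $P(V=1)$. Only $(A,\mathbf B)$ is observed. Fix parameters $\Gamma\ge1$, $L>1$, $\epsilon\in(0,1/\Gamma]$, $\beta\in(0,1]$ and $k\ge0$.

A *measurement model* is a tuple $M=(G,Q_0,Q_1,\eta)$. Here $G$ is a set of at most $k$ *gamed* behaviors, $Q_0$ and $Q_1$ are distributions of the other behaviors, and $\eta\in[\epsilon,1/\Gamma]$. An item is *compatible* with $M$ if it satisfies the next two assumptions. Conditions on events of probability zero are vacuous.

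**Assumption 1 (Partial invariance).** *Given $V=v$, the behaviors outside $G$ have distribution $Q_v$.*

Milli et al. assume such invariance for all variables across two datasets. We assume it across items, but exempt the anchor and the gamed behaviors.

**Assumption 2 (Biased anchor).** *$P(A=1,V=1)=0$, and $\eta\le P(A=1\mid V=0,\mathbf B=b)\le\Gamma\eta$ for every $b$.*

Thus every behavior may be a parent of the anchor, with a different mechanism for each item. Note that mixtures of compatible items are compatible. The last assumption is imposed on every measurement model from now on.

**Assumption 3 (Lift).** *For every set $S$ of at most $k$ behaviors, there is an event $E$, determined by the behaviors outside $G\cup S$, with $Q_1(E)\ge LQ_0(E)$ and $Q_1(E)-Q_0(E)\ge\beta$.*

We call $E$ a *witness*. For $k=0$ a single informative event suffices, such as "favorited and lingered."

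*Notation.* Put $r=\Gamma/(L-1)$ and $m=1-r$. Given two models $M,M'$, fix a witness $E$ of $M$ for $S=G'$ and a witness $E'$ of $M'$ for $S=G$. Neither event is gamed in either model. Define
$$s=Q_1(E)-Q_0(E),\qquad q=\frac{Q_0'(E)}s,\qquad u=\frac{Q_0'(E)-Q_1'(E)}s\le q.$$
Define $s',q',u'$ by exchanging primed and unprimed symbols. For an item $P$ compatible with $M$, write $z=P(V=0)$ and $y=\eta z$. Since $Q_0(E)\le s/(L-1)$, the assumptions give
$$P(E)=Q_1(E)-zs,\qquad P(E')=Q_1(E')+zu's',\tag{1}$$
$$P(A=1,E)\le rys,\qquad P(A=1,E')\ge yq's'.\tag{2}$$
The same relations hold with primes exchanged. A *world* is a measurement model together with a list of compatible items.

### 3.1 Conditions for identification

**Theorem 1.** *Consider two items compatible with a common, unknown measurement model.*

*(a) If $L\ge1+\Gamma$, their distributions of $(A,\mathbf B)$ determine the sign of the difference between their values.*

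*(b) Suppose $L<1+\Gamma$, $\Gamma>1$, $\beta\le1/4$ and $n\ge2k+2$. Then there are two worlds with identical observed distributions and opposite strict rankings.*

*Proof of (a).* Suppose two worlds have the same observed distributions and different signs. Name the worlds and the items $i,j$ so that $\Delta=z_j-z_i>0$ and $\Delta'=z_i'-z_j'\ge0$.

By (1), $\Delta=u\Delta'$ and $\Delta'=u'\Delta$. Hence $\Delta',u,u'>0$ and $qq'\ge uu'=1$. By (2), $y_i'q\le ry_i$ and $y_jq'\le ry_j'$. Multiplying gives
$$1\le qq'\le r^2\,\frac{z_i}{z_j}\cdot\frac{z_j'}{z_i'}<r^2.$$
So $r>1$, which means $L<1+\Gamma$. ∎

For (b), and for later use, we construct *mirror worlds* with parameters $\kappa>1$, $\theta\in(0,1]$ and $d\in(0,1)$. Put $\gamma=2\beta\le1/2$ and $\omega=(1+d)/(1-d)$.

There are two groups of $k+1$ behaviors and three outcomes. In outcome 0 nothing fires. In outcome 1 exactly the first group fires, and in outcome 2 exactly the second. The first world has $G=\emptyset$, $\eta=\epsilon$, and
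$$Q_1(1)=\gamma,\qquad Q_1(2)=0,\qquad Q_0(1)=\frac{\gamma}{\kappa+1},\qquad Q_0(2)=\frac{\gamma\theta\kappa}{\kappa+1}.$$
Outcome 1 can be read from any of $k+1$ behaviors, so Assumption 3 holds if $L\le\kappa+1$. The two items have
$$z_1=(1-d)\bar z,\qquad z_2=(1+d)\bar z,\qquad \bar z=\frac{\kappa+1}{\kappa(1+\theta)}\ge\frac12.$$
We require $z_2\le1$. The values differ by at least $d$. The probabilities of outcomes $(1,2)$ under items 1 and 2 are, respectively,
$$\frac{\gamma}{1+\theta}(\theta+d,\ \theta-\theta d)\qquad\text{and}\qquad\frac{\gamma}{1+\theta}(\theta-d,\ \theta+\theta d).\tag{3}$$

The second world exchanges the two items and also exchanges outcomes 1 and 2. For either item, the probabilities of outcomes 1 and 2 then each change by $\gamma d(1-\theta)/(1+\theta)$.

It remains to specify the anchor. For a given item and outcome, the probabilities $P(V=0,\text{outcome})$ in the two worlds have ratio $\omega$, $\omega\theta\kappa$ or $\omega/(\theta\kappa)$, or a reciprocal of these. All these ratios lie in $[1/\Gamma,\Gamma]$ if
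$$1\le\theta\kappa\le\Gamma/\omega.\tag{4}$$
In that case we can *match the anchors*: in both worlds, set $P(A=1,\text{outcome})$ to $\epsilon$ times the larger of the two probabilities. This satisfies Assumption 2.

*Proof of (b).* Take $\theta=1$, any $\kappa\in(1,\Gamma)$ with $\kappa\ge L-1$, and $d$ such that $\omega=\min\{\kappa,\Gamma/\kappa\}$. Then $\omega\le\kappa$ gives $z_2\le1$, and (4) holds. By (3), the outcome distributions agree across the worlds. Match the anchors. ∎

### 3.2 A rule for comparing two items

When no behavior is gamed, the comparison has a simple form. For a behavior pattern $b$, let
$$D(b)=P_1(\mathbf B=b)-P_2(\mathbf B=b),\qquad R(b)=P_1(A=1,\mathbf B=b)+P_2(A=1,\mathbf B=b).$$

**Corollary 1.** *Suppose $k=0$, $L>1+\Gamma$, and the two items differ in value. Any pattern maximizing $|D(b)|/R(b)$ is more frequent on the better item. Here $0/0=0$ and $x/0=\infty$ for $x>0$.*

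*Proof.* Say $\Delta=z_2-z_1>0$, and put $y=y_1+y_2$. Every pattern satisfies $-D(b)\le\Delta Q_0(b)\le(\Delta/y)R(b)$. Summing over a witness gives $D(E)=\Delta s$ and $R(E)\le rys<ys$. So some $b\in E$ has $D(b)>(\Delta/y)R(b)$. ∎

## 4 Optimizing value online

In round $t=1,\dots,T$, an adversary who knows the past chooses a user context $x_t$ and a world with $K$ items. The platform sees $x_t$, selects an item $c_t$, and observes one draw of $(A,\mathbf B)$ from it. Writing $z_{t,c}$ for the probability that item $c$ is unvalued, the regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(z_{t,c_t}-\min_c z_{t,c}\Big).$$

### 4.1 Specifying the hypotheses

Contexts need not repeat, so the platform needs some way to generalize. It knows $T$, the parameters of Section 3, and a list of $N\ge2$ hypotheses. One hypothesis, fixed in advance, is correct in every round. We treat two settings.

**Setting I (behavior is modeled).** A hypothesis is a pair $h=(M,\pi)\in\mathcal M\times\Pi$. It says that in context $x$ the measurement model is $M(x)$ and that $\pi(x)$ is a best item. Values are otherwise arbitrary. Put $g(h)=M$ and $N_0=|\mathcal M|$. For example, $\mathcal M$ may contain Bayesian networks on many different graphs.

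**Setting II (value is modeled).** For each context, a hypothesis specifies the item values, $G$, $\eta$, and the witness events. The distributions $Q_0,Q_1$ may change in every round, provided those events remain witnesses. Put $g(h)=h$ and $N_0=N$.

In both settings, the worlds allowed by $h$ in context $x$ share a best item $i_h$. They also form a polytope $\mathcal W_h(x)$ in the coordinates $(Q_0,Q_1,P_1,\dots,P_K)$. Indeed, Assumption 1 is linear once either $Q_0,Q_1$ or the values are fixed, and the other constraints are linear.

Below, $C$ denotes a universal constant that may change from line to line.

### 4.2 Comparing two measurement models

Let $H(P,P')$ be the Hellinger distance between the distributions of $(A,\mathbf B)$, normalized as $H^2=\sum(\sqrt P-\sqrt{P'})^2$. It satisfies the triangle inequality. Its square is jointly convex and is at most the Kullback–Leibler divergence. For every observable event $F$, we have $|\sqrt{P(F)}-\sqrt{P'(F)}|\le H$.

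Assume $L\ge2$. Let $P,P'$ be compatible with $M,M'$, and let $\sigma\ge H(P,P')/\sqrt\beta$. Since $s,s'\ge\beta$, inequality (2) gives
$$\sqrt{y'q}\le\sqrt{ry}+\sigma,\qquad\sqrt{yq'}\le\sqrt{ry'}+\sigma.\tag{5}$$
Also $P(E)\le Q_1(E)\le2s$, so $|P(E)-P'(E)|\le H(2\sqrt{2s}+H)$. The same holds for $E'$ with $s'$. Hence, if $\sigma\le1/10$,
$$|P(E)-P'(E)|\le3\sigma s,\qquad|P(E')-P'(E')|\le3\sigma s'.\tag{6}$$

The first lemma deals with large $q$. In that case the witness of $M'$ indicates value under both models.

**Lemma 1.** *Suppose $L\ge2$, $r\le\sqrt2$ and $\sigma<\sqrt y/100$. Then $q\le100$ or $u'\le-1/2$.*

*Proof.* Suppose $q>100$. Since $\sqrt r\le1.2$, the first inequality in (5) gives $\sqrt{y'}\le0.121\sqrt y$. The second then gives $q'\le0.03$, that is, $Q_0(E')\le0.03s'$.

As $\sigma\le0.01$, inequality (6) gives $z'qs\le P'(E)\le2.03s$, so $z'\le0.03$. Thus $P'(E')\ge0.97s'$, and $P(E')\ge0.94s'$ by (6). But $P(E')$ is a convex combination of $Q_0(E')$ and $Q_1(E')$. So $Q_1(E')\ge0.94s'$ and $u'\le-1/2$. ∎

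Now take two worlds with models $M,M'$ and best items $i,j$, respectively. For a distribution $p$ on items, let $P_p=\sum_cp(c)P_c$ and $z_p=\sum_cp(c)z_c$, and likewise with primes. Put
$$\Delta=z_j-z_i,\qquad\delta=\frac{H(P_i,P_i')+H(P_j,P_j')+H(P_p,P_p')}{\sqrt\beta}.$$
Thus $\Delta$ is the value lost in the first world by following the second.

**Lemma 2.** *Suppose $L\ge2$. Then:*

*(i) if $u'\le-1/2$, then $\Delta\le12\delta$;*

*(ii) if $q\le100$, then $(1-qq')\Delta\le606\delta$;*

*(iii) in all cases, $\Delta\le z_p+qz_p'+10\delta$.*

*Proof.* All three claims are trivial if $\delta>1/10$. Otherwise put $\Delta'=z_i'-z_j'\ge0$. Applying (1) and (6) to items $i$ and $j$ gives
$$\Delta\le u\Delta'+6\delta,\qquad\Delta'\le u'\Delta+6\delta.$$
The second inequality proves (i). Since $u\le q$ and $u'\le q'$, together they give $\Delta\le qq'\Delta+6(1+q)\delta$, which proves (ii).

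Applying (1) and (6) to item $j$ and the mixture $p$ gives $z_j-z_p\le u(z_p'-z_j')+6\delta$. Since $j$ is best in the second world, $0\le z_p'-z_j'\le z_p'$. Now (iii) follows from $u\le q$ and $\Delta\le z_j$. ∎

We next average over pairs of worlds. A *belief* consists of a random index $h$ with finite range, a function $g$ of $h$, and worlds $w_h$ with best items $i_h$. The measurement model of $w_h$ must depend only on $g$.

Let $p$ be the distribution of $i_h$. Draw $c\sim p$ independently of $h$, and observe $Y=(A,\mathbf B)$ from item $c$ of $w_h$. Define the expected loss and two mutual informations:
$$\mathcal R=\mathbb E[z_{h,c}-z_{h,i_h}],\qquad I=\mathrm I(h;c,Y),\qquad J=\mathrm I(g;c,Y).$$

**Lemma 3.** *Every belief satisfies the following.*

*(a) If $L>1+\Gamma$, then $\displaystyle\mathcal R\le\frac Cm\sqrt{\frac{KI}\beta}+\frac{CJ}{\epsilon\beta m^2}$.*

*(b) If $2\le L\le1+\Gamma$, then $\displaystyle\mathcal R\le r^2-1+C\Big(\frac{KI}{\epsilon\beta}\Big)^{1/4}$.*

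*Proof.* Let $(h',g')$ be an independent copy of $(h,g)$. Define $\Delta$ and $\delta$ for the pair $w_h,w_{h'}$, choosing witnesses that depend only on $(g,g')$. Then $\mathcal R=\mathbb E\Delta$.

We first bound $\mathbb E\delta$. Let $\bar P_c=\mathbb EP_{h,c}$ and $e(h,c)=H(P_{h,c},\bar P_c)$. Then $\sum_cp(c)\,\mathbb E[e(h,c)^2]\le I$. Hence $\mathbb E\,e(h,i_{h'})\le\sqrt I$, and by convexity $\mathbb EH(P_{h,p},\bar P_p)\le\sqrt I$. Two applications of Cauchy–Schwarz give
$$\mathbb E\,e(h,i_h)=\sum_c\mathbb E\big[\mathbf 1\{i_h=c\}e(h,c)\big]\le\sum_c\sqrt{p(c)\,\mathbb E[e(h,c)^2]}\le\sqrt{KI}.$$
By the triangle inequality and symmetry,
$$\mathbb E\delta\le6\sqrt{KI/\beta}.\tag{7}$$

*(a)* Condition on $(g,g')$. The averaged items $P=\mathbb E[P_{h,p}\mid g]$ and $P'=\mathbb E[P_{h',p}\mid g']$ are compatible with the two models. Let $z,z',y,y'$ refer to them, and put $\sigma=H(P,P')/\sqrt\beta$.

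Suppose first that $\sigma<m\sqrt y/100$. By Lemma 1, either $u'\le-1/2$ or $q\le100$. If $q\le100$, then (5) gives
$$\sqrt{yqq'}\le\sqrt{rqy'}+10\sigma\le r\sqrt y+11\sigma\le(1-m/2)\sqrt y,$$
so $1-qq'\ge m/2$. Either way, Lemma 2 gives $\Delta\le1212\,\delta/m$ for every $(h,h')$ consistent with $(g,g')$.

Suppose instead that $\sqrt y\le100\sigma/m$. Then $\sqrt{y'q}\le101\sigma/m$ by (5), so
$$z+qz'\le\frac{y+qy'}{\epsilon}\le\frac{C\sigma^2}{\epsilon m^2}.$$
Given $(g,g')$, the number $q$ is fixed, so $z+qz'$ is the conditional mean of $z_{h,p}+qz_{h',p}$. We can therefore average Lemma 2(iii).

In both cases,
$$\mathbb E[\Delta\mid g,g']\le\frac Cm\,\mathbb E[\delta\mid g,g']+\frac{C\sigma^2}{\epsilon m^2}.\tag{8}$$
Finally, $\beta\,\mathbb E\sigma^2\le4\,\mathbb EH^2(P,\bar P_p)\le4\,\mathrm I(g;Y)\le4J$. Take expectations in (8) and use (7).

*(b)* We may assume $r\le\sqrt2$, since $\mathcal R\le1$. Put $\tau=\delta/\sqrt\epsilon\ge\delta$. We claim that every pair of worlds satisfies
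$$\Delta\le r^2-1+26\sqrt\tau.\tag{9}$$
This is trivial if $\tau>1/100$, so assume $\tau\le1/100$. If $\delta\ge\sqrt{y_j}/100$, then $\Delta\le z_j\le10^4\tau^2\le10\sqrt\tau$. Otherwise Lemma 1 applies to item $j$ with $\sigma=\delta$. If $u'\le-1/2$, Lemma 2(i) gives (9).

The remaining case is $q\le100$. Use (5) at item $j$, then $y_j'\le y_i'$, then (5) at item $i$:
$$\sqrt{y_jqq'}\le\sqrt{rqy_i'}+10\delta\le r\sqrt{y_i}+12\delta.$$
Dividing by $\sqrt\eta$ and squaring gives $z_jqq'\le r^2z_i+36\tau$. Hence
$$z_j(1-qq')\ge\Delta-(r^2-1)-36\tau.$$
Multiply by $\Delta$ and apply Lemma 2(ii) to get $\Delta^2-(r^2-1)\Delta\le642\tau$. This implies (9). Jensen's inequality and (7) finish the proof. ∎

### 4.3 Algorithm for optimization

The algorithm has parameters $\rho>0$ and $\lambda,\lambda_0\ge0$. It keeps positive probability vectors $\mu$ on the $N$ hypotheses and $\nu$ on the $N_0$ values of $g$. Both start uniform. Each round has two steps.

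1. Observe $x$. Find a positive distribution $p$ on items and, for every item $c$ and observation $Y$, positive probability vectors $\mu^{c,Y}$ and $\nu^{c,Y}$. For all $h$ and all $w\in\mathcal W_h(x)$, they must satisfy
$$\sum_cp(c)\,\mathbb E_{Y\sim P_c}\left[z_c-z_{i_h}-\lambda\log\frac{\mu^{c,Y}(h)}{\mu(h)}-\lambda_0\log\frac{\nu^{c,Y}(g(h))}{\nu(g(h))}\right]\le2\rho.\tag{10}$$

2. Recommend $c\sim p$, observe $Y$, and replace $(\mu,\nu)$ by $(\mu^{c,Y},\nu^{c,Y})$.

**Lemma 4.** *Suppose every belief satisfies $\mathcal R\le\rho+\lambda I+\lambda_0J$. Then step 1 is always feasible, and $\mathrm{Reg}\le2\rho T+\lambda\log N+\lambda_0\log N_0$.*

*Proof.* The left side of (10) is affine in $w$, so only the finitely many vertices of the polytopes matter. It is convex in the variables $p(c)$, $p(c)\mu^{c,Y}$ and $p(c)\nu^{c,Y}$, because $(a,b)\mapsto a\log(a/b)$ is convex. These variables range over a convex set.

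For finitely many convex functions on a convex set, the infimum of their maximum equals the largest infimum of a weighted average of them. It therefore suffices to show that the average of the left side of (10), under any distribution on pairs $(h,w)$, has infimum at most $\rho$.

Fix such a distribution. Replacing $w$ by its conditional mean $w_h\in\mathcal W_h(x)$ leaves the average unchanged and produces a belief. Let $p$ be the distribution of $i_h$, and let the updates be the posteriors of $h$ and $g$. The first logarithm has mean $I+\mathrm{KL}(\mathrm{law}(h)\,\|\,\mu)\ge I$. Likewise, the second has mean at least $J$. So the average is at most $\mathcal R-\lambda I-\lambda_0J\le\rho$. Mixing these choices with a vanishing amount of the uniform distribution makes them positive and gives the same limit.

For the regret, apply (10) to the correct hypothesis and the actual world in each round. Sum and take expectations. The logarithms telescope to at most $\log N$ and $\log N_0$. ∎

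**Theorem 2.** *Under Assumptions 1–3, in either setting, the parameters of the algorithm can be chosen so that the following hold.*

*(a) If $L>1+\Gamma$, then*
$$\mathrm{Reg}\le\frac Cm\sqrt{\frac{KT\log N}\beta}+\frac{C\log N_0}{\epsilon\beta m^2}.$$

*(b) If $2\le L\le1+\Gamma$, then*
$$\mathrm{Reg}\le2(r^2-1)T+C\,T^{3/4}\Big(\frac{K\log N}{\epsilon\beta}\Big)^{1/4}.$$
*The first term vanishes when $L=1+\Gamma$.*

*Proof.* Put $I_0=(\log N)/T$. For (a), insert $\sqrt I\le\sqrt{I_0}+I/\sqrt{I_0}$ into Lemma 3(a). For (b), insert $I^{1/4}\le I_0^{1/4}+I/I_0^{3/4}$ into Lemma 3(b). Read off $\rho,\lambda,\lambda_0$ and apply Lemma 4. ∎

The guarantee tolerates small violations of the assumptions, such as accidental complaints.

**Corollary 2.** *Let $L>1+\Gamma$. Suppose each item's actual distribution of $(A,\mathbf B)$ is only within a known total variation distance $\alpha$ of its distribution in an allowed world with the same values. Then Theorem 2(a) holds with the additional term*
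$$CT\left(\frac1m\sqrt{\frac\alpha\beta}+\frac{\alpha}{\epsilon\beta m^2}\right).$$

*Proof.* Add the actual distributions as coordinates of $\mathcal W_h(x)$, which remains a polytope, and draw $Y$ from them. Total variation $\alpha$ implies Hellinger distance at most $\sqrt{2\alpha}$, also after mixing. So (7) becomes $\mathbb E\delta\le6\sqrt{KI/\beta}+6\sqrt{2\alpha/\beta}$, and $\beta\,\mathbb E\sigma^2\le8J+16\alpha$. Inequality (8) and the proof of Lemma 4 are unchanged. Add the new terms to $\rho$. ∎

## 5 Assessing optimality

In this section $c_0>0$ is a universal constant, and $C_\Gamma$ depends only on $\Gamma$.

**Theorem 3.** *Let $\Gamma>1$, $\beta\le1/4$, $\epsilon\le1/(2\Gamma)$, $n\ge2k+2$ and $K\ge2$, and let $D\ge1$ be an integer. In either setting, there are hypothesis classes on which every algorithm has at least the following worst-case regret.*

*(a) If $L<1+\Gamma$: a positive constant depending on $L,\Gamma$ times $T$, with $N\le4$. If also $L-1\ge\sqrt\Gamma$, the constant can be taken to be $(r-1)/(2r+2)$.*

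*(b) If $1+\Gamma\le L\le1+2\Gamma$ and $T\ge C_\Gamma/\beta$:*
$$c_0\min\Big\{\frac1m\sqrt{T/\beta},\ \ T^{3/4}\beta^{-1/4}\Big\},$$
*where $1/0=\infty$. The class has $N\le4$ and may depend on $T$.*

*(c) If $L>1+\Gamma$ and $T\ge D$: $c_0\frac{\Gamma-1}{\Gamma+1}\min\{T,\ D/(\epsilon\beta)\}$, with $N_0=2^D$ and $N\le4^D$.*

*(d) If $L>1+\Gamma$ and $T\ge C_\Gamma KD/\beta$: $c_0\sqrt{KDT/\beta}$, with $N=K^D$ and a single known measurement model.*

*Proof.* Parts (a)–(c) use mirror worlds, with any further items taken to be copies of item 2. Every choice loses at least $d$ in one of the two worlds. Suppose the worlds are played for $\ell$ rounds and the transcripts have total variation distance at most $\xi$. Then the average of the two regrets is at least
$$d\ell(1-\xi)/2.\tag{11}$$

*(a)* The worlds of Theorem 1(b) have $\xi=0$. If $L-1\ge\sqrt\Gamma$, take $\kappa=L-1$. Then $\omega=r$ and $d=(r-1)/(r+1)$.

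*(b)* Take $\kappa=L-1$ and $\theta=\Gamma/(\kappa\omega)=(1-m)/\omega$. Then $z_2=(1+d)(\kappa+1)/(\kappa+\Gamma/\omega)$. If $d\le1/10$ is small enough in terms of $\Gamma$, then $z_2\le1$ and (4) holds. Match the anchors.

Only the cells with $A=0$ now differ between the worlds. Since $1-\theta\le m+2d$, equation (3) shows that each differs by at most $2\gamma d(m+2d)$. Since $m\le1/2$, we have $\theta\ge2/5$, so each outcome has probability at least $\gamma/7$. As $\Gamma\epsilon\le1/2$, each cell with $A=0$ has probability at least $\gamma/14$.

Bounding KL divergence by $\chi^2$ divergence gives at most $C\beta d^2(m+2d)^2$ per round. Let $d$ be a small universal multiple of $\min\{(m^2\beta T)^{-1/2},(\beta T)^{-1/4}\}$. The assumption on $T$ makes this $d$ admissible. The chain rule and Pinsker's inequality give $\xi\le1/2$, and (11) applies.

*(c)* Take $\kappa=L-1$, $\theta=1$ and $\omega=\Gamma$, so that $d=(\Gamma-1)/(\Gamma+1)$. Then $z_2\le1$, and the outcome distributions agree across the worlds. Match the anchors on outcome 0, where the ratio is $\omega$. On outcomes 1 and 2, let dissatisfied users complain with probability $\epsilon$. One observation then differs between the worlds by at most $\epsilon\gamma=2\epsilon\beta$ in total variation.

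Use $D$ contexts and assign each an independent, uniformly random mirror world. Present each context for $\ell=\lfloor\min\{T/D,1/(4\epsilon\beta)\}\rfloor\ge1$ rounds. Fill any remaining rounds with an extra context whose items are identical. Switching the world of one context changes the transcript by at most $2\epsilon\beta\ell\le1/2$ in total variation. Sum (11) over the contexts.

*(d)* Use the first mirror model, with $\kappa=L-1$ and $\theta=1$, in all of $D$ contexts. Present each for $\ell=\lfloor T/D\rfloor$ rounds, and fill the rest as in (c). In each context, one uniformly random item has $z=(1-d)\bar z$ and the others have $z=\bar z$. Take $d=\sqrt{K/(64\beta\ell)}$, which is at most $\min\{1/2,1-1/\Gamma\}$ when $C_\Gamma$ is large.

Give every item $P(A=1,\text{outcome})=\epsilon\bar zQ_0(\text{outcome})$. This satisfies Assumption 2. The good item differs from the others in two cells, by $\gamma d/2$ each, and these cells have probability at least $\gamma/8$. So the KL divergence per play is at most $8\beta d^2$.

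As in [20], compare with the environment in which a given context has no good item. By the chain rule and the inequalities of Pinsker and Jensen, the expected number of plays of its good item is at most
$$\ell/K+\ell\sqrt{4\beta d^2\ell/K}\le3\ell/4.$$
Each context therefore contributes regret at least $d\bar z\ell/4\ge\sqrt{K\ell/\beta}/64$. ∎

The redundancy in Assumption 3 cannot be reduced either.

**Proposition 1.** *Let $k\ge1$, $n\ge2k$, $\Gamma>1$ and $\beta\le1/4$. If Assumption 3 is required only for $|S|\le k-1$, then identification can fail for every $L$.*

*Proof.* Use the three outcomes of Section 3.1, with groups of $k$ behaviors. Choose $d\le1/2$ with $1<\omega\le\Gamma$, and let the two items have values $v=(1\pm d)/2$.

In the first world the second group is gamed. Under $V=0$ the outcome is 0. Under $V=1$, outcome 1 has probability $\beta$ and outcome 2 has probability $\beta(1-v)/v$. Outcome 1 has infinite lift and survives $k-1$ further deletions.

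Overall, outcomes 1 and 2 have probabilities $\beta v$ and $\beta(1-v)$. Exchanging the groups and the items leaves these probabilities unchanged and reverses the ranking. Since $\omega\le\Gamma$, the anchors can be matched. ∎

## 6 Summary

Under Assumptions 1–3, a platform does not need to know why users choose to complain. The ranking of items by value is identified whenever some sufficiently redundant engagement event has lift at least $1+\Gamma$. Strictly above this threshold, and with a correct finite hypothesis class, value can be optimized at the usual $\sqrt T$ rate. The rarity of complaints then adds only a fixed cost. Below the threshold, no method succeeds in the worst case.

The results have limits. They concern the ranking of items and do not recover $\mathbb P(V=1\mid A,\mathbf B)$. They need some behaviors that items affect only through value, so manipulating a prerequisite such as a click generally makes its downstream behaviors gamed too. We have not shown that the factor $m^{-2}$ in the additive term, or the dependence on $\epsilon$ at the threshold, is optimal. Finally, the algorithm solves a convex program over all hypotheses, and an efficient version for large classes remains open.
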